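# A short proof of the optimal estimation rates for Gaussian location mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Yang proved that the mixing distribution of a $k$-component Gaussian location mixture can be estimated in $O(kn)$ time, with Wasserstein error of order $n^{-1/(4k-2)}$ if the common variance is known and $n^{-1/(4k)}$ if it is not. Their proof uses polynomial interpolation and majorization, semidefinite programming, a solvability theorem for the moment equations, and a truncation argument.

This paper gives a short proof that needs none of these. Moments are compared through a single polynomial, which increases along every segment of the quantile coupling. The estimated moments are regularized by mixing in a small Gaussian component, which prevents the variance from being underestimated. One algorithm covers both cases, and all three bounds of the theorem are obtained with a better dependence on $k$.

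## 1 Introduction

### 1.1 Gaussian mixture model

Let $X_1,\dots,X_n$ be independent samples from
$$\pi=\nu*N(0,\sigma^2),\qquad \nu=\sum_{i=1}^k w_i\delta_{\mu_i}.$$
The means may coincide and the weights may vanish. The goal is to estimate $\nu$ in the Wasserstein distance $W_1$, and also $\sigma^2$ when it is not given. The main theorem of Wu and Yang [WY20, Theorem 1] attains the optimal rates for this problem by fitting moments.

### 1.2 Difficulties of the method of moments

A proof of that theorem has to deal with three issues.

- *Stability.* Close moments must imply a small Wasserstein distance, even when atoms collide. For unknown variance, one of the two distributions being compared is neither discrete nor bounded. In [WY20] this case is treated with Hermite interpolants that majorize and minorize step functions, and with a lattice-path bound on their divided differences.
- *Solvability.* Estimated moments need not belong to any distribution. For known variance, [WY20] projects them by a semidefinite program. For unknown variance, it proves that the equations of Lindsay [Lin89] are almost surely solvable.
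- *Unbounded estimates.* If the variance is underestimated, then after deconvolution neither distribution is known to have bounded support. In [WY20] this leads to tail bounds and a truncation.

### 1.3 Main results

**Theorem 1.** *Suppose that $|\mu_i|\le M$ and $\sigma\le\sigma_0$, and let $0<\delta<1$. Put*
$$R=\max\{M,\sigma_0\sqrt k\},\qquad B=\lceil\log(1/\delta)\rceil .$$
*Given $k,M,\sigma_0,\delta$, there are estimators computable in $O(kn)$ time, with $\hat\nu$ having at most $k$ atoms, that satisfy the following with probability at least $1-\delta$. Here $C$ is an absolute constant.*

- *If $\sigma$ is known, then*
$$W_1(\nu,\hat\nu)\le CR\,(n/B)^{-\frac1{4k-2}}.\tag{1}$$
- *If $\sigma$ is unknown, then*
$$W_1(\nu,\hat\nu)\le CR\,(n/B)^{-\frac1{4k}},\qquad |\sigma^2-\hat\sigma^2|\le C\frac{R^2}{k}\,(n/B)^{-\frac1{2k}}.\tag{2}$$

In [WY20], $M\ge1$ and $\sigma_0$ is a constant, so $R=O(M\sqrt k)$. Also $B\le2\log(1/\delta)$ in the usual range $\delta\le1/2$. Thus Theorem 1 contains [WY20, Theorem 1], with the following prefactors.

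| Error | [WY20] | Theorem 1 |
|---|---|---|
| $W_1$, known variance | $Mk^{3/2}$ | $Mk^{1/2}$ |
| $W_1$, unknown variance | $Mk^{2}$ | $Mk^{1/2}$ |
| Variance | $M^2k$ | $M^2$ |

As in [WY20], time is counted in arithmetic operations, and finding polynomial roots or diagonalizing a symmetric matrix has cost polynomial in the size of the problem. Section 5 shows that $\sigma_0$ need not be given.

The proof rests on two observations. First, if $\nu$ has $k$ atoms, its distribution function crosses *any* other distribution function at most $2k-1$ times, and only within $[-M,M]$. A polynomial whose critical points are these crossings bounds the whole transport cost at once. This settles stability.

Second, mixing a little of a wide Gaussian into the estimated moments makes the moment matrix positive definite at the true variance. This settles solvability. It also forces the largest admissible variance to be at least $\sigma^2$, so the third issue never arises.

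No result of [WY20] is used. Besides elementary probability and linear algebra, we use only Chebyshev's bound for monic polynomials and the orthogonality of Hermite polynomials.

### 1.4 Related work

**Moment comparison.** Matching the sign changes of a function by a polynomial is a classical device [KS66], applied to Gaussian mixtures in [MV10]. The closest precedent for our argument is the second proof of [WY20, Proposition 10]. It matches the sign of the difference of two discrete distribution functions on $[-1,1]$, then keeps the contribution of a single gap between atoms, at the cost of a factor $k$. We combine the same device with the quantile coupling and Chebyshev's bound. This removes that factor, allows the second distribution to be arbitrary, and requires only an upper bound on its top moment.

The shortest earlier proof we know for an arbitrary second distribution is that of Bui [Bui26, Appendix A]. It uses Kantorovich duality, mollification, and Hermite interpolation with remainder. Its constants depend on $k$ in an unspecified way, and the accompanying estimator has no running-time guarantee. Bounds on higher-order transport costs, with constants depending on $k$, appear in [HK18] and [MWR27].

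**Estimators.** For known variance and fixed $k$, the optimal rate is due to Heinrich and Kahn [HK18]. The scheme of estimating moments, denoising them and applying Gauss quadrature is that of [WY20]. Fan and Li [FL23] avoid its semidefinite program by using ridge regression within Prony's method. Estimating the variance by deconvolving until the moment matrix degenerates is Lindsay's idea [Lin89]; see also [CdD21]. We bound the variance error by testing against $\prod_i(x-\mu_i)^2$, an idea taken from [WY20, Section 8.5]. The median of means is standard [DLLO16]. What we add to these ingredients is the Gaussian regularization that fixes the sign of the variance error.

### 1.5 Notations

A distribution is *$k$-atomic* if it has at most $k$ support points. For a distribution $\rho$, we write $F_\rho$ for its distribution function, $\rho(f)=\int f\,d\rho$, and $m_r(\rho)=\rho(x^r)$. Throughout, $Z\sim N(0,1)$.

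Let $\mathcal P_d$ be the space of real polynomials of degree at most $d$, with the norm $\|\sum_r a_rx^r\|=\sum_r|a_r|$. We have $\|fg\|\le\|f\|\|g\|$ and $|f|\le\|f\|$ on $[-1,1]$. For $f\in\mathcal P_d$ we also have $\|f'\|\le d\|f\|$.

### 1.6 Organization

Section 2 collects classical facts, and Section 3 states the moment comparison theorem. Section 4 defines the estimator and proves Theorem 1. Section 5 contains remarks that the proof does not need. The supporting results are proved in Section 6.

## 2 Preliminaries

### 2.1 Moment functionals and Gauss quadrature

A *functional* is a linear map $L:\mathcal P_{2k}\to\mathbb R$ with $L(1)=1$. It is *positive* if $L(q^2)\ge0$ for all $q\in\mathcal P_k$, that is, if its moment matrix $(L(x^{i+j}))_{i,j=0}^k$ is positive semidefinite. We use Gauss quadrature in the following form (cf. [GW69, CF91]), proved for completeness in Section 6.2.

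**Lemma 1.** *For every positive functional $L$ there is a $k$-atomic distribution $\hat\nu$, computable in $k^{O(1)}$ time, such that*
$$m_r(\hat\nu)=L(x^r)\quad(r<2k),\qquad m_{2k}(\hat\nu)\le L(x^{2k}).$$

### 2.2 Gaussian convolution of polynomials

For $s\in\mathbb R$, define the operator $T_s=\exp\big(\frac s2\frac{d^2}{dx^2}\big)$ on polynomials by its power series. It preserves leading terms, and $T_sT_t=T_{s+t}$. The bound $\|f'\|\le d\|f\|$ gives
$$\|T_sf\|\le e^{|s|d^2/2}\|f\|,\qquad f\in\mathcal P_d.\tag{3}$$
For $s\ge0$, Taylor's formula gives $T_sf(x)=\mathbb Ef(x+\sqrt sZ)$, so $(\rho*N(0,s))(f)=\rho(T_sf)$.

Parseval's identity in the Hermite basis reads $\mathbb Eg(Z)^2=\sum_j(\mathbb Eg^{(j)}(Z))^2/j!$ for a polynomial $g$. Taking $g(z)=q(x+\sqrt sz)$, we get
$$T_s(q^2)=\sum_{j\ge0}\frac{s^j}{j!}\big((T_sq)^{(j)}\big)^2,\qquad s\ge0.\tag{4}$$

### 2.3 Wasserstein distance

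For $d\ge1$, $W_d(\nu,\rho)$ is the infimum of $(\mathbb E|U-V|^d)^{1/d}$ over all couplings of $U\sim\nu$ and $V\sim\rho$. In particular $W_1\le W_d$. The *quantile coupling* is defined from one uniform variable $\xi$ on $(0,1)$ by
$$U\le t\iff\xi\le F_\nu(t),\qquad V\le t\iff\xi\le F_\rho(t).\tag{5}$$

## 3 Optimal transport and moment comparison

The following lemma is the main step.

**Lemma 2.** *Let $P$ be a polynomial of degree $d\ge1$ with leading coefficient $\pm1$, and let $\nu,\rho$ have finite $d$th absolute moments. If $(F_\nu-F_\rho)P'\ge0$ outside a finite set, then*
$$W_d(\nu,\rho)^d\le4^{d-1}\big(\rho(P)-\nu(P)\big).$$

Counting the sign changes of $F_\nu-F_\rho$ then yields both of the comparisons we need.

**Proposition 1.** *Let $\nu$ be $k$-atomic on $[-1,1]$, and let $\rho$ be a distribution on $\mathbb R$ with finite $2k$th moment. Suppose that $|m_r(\rho)-m_r(\nu)|\le\epsilon\le1$ for all $r<2k$.*

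*(a) If $\rho$ is $k$-atomic, then $W_1(\nu,\rho)\le8\epsilon^{\frac1{2k-1}}$.*

*(b) If $m_{2k}(\rho)\le m_{2k}(\nu)+\epsilon$, then $W_1(\nu,\rho)\le W_{2k}(\nu,\rho)\le8\epsilon^{\frac1{2k}}$.*

This sharpens [WY20, Propositions 1 and 2], which have $O(k)$ in place of $8$. Neither part restricts the support of $\rho$, and the one-sided hypothesis in (b) is exactly what Lemma 1 provides.

## 4 Estimators and statistical guarantees

Divide the samples by $R$. From now on we may therefore assume that
$$|\mu_i|\le1,\qquad\sigma^2\le1/k.$$
Set
$$\eta=\sqrt{B/n},\qquad\lambda=e^{14k}\eta,\qquad\epsilon=e^{19k}\eta.$$
We will bound the three errors in Theorem 1 by
$$8\epsilon^{\frac1{2k-1}},\qquad12\epsilon^{\frac1{2k}},\qquad\frac{4e}k\epsilon^{\frac1k},\tag{6}$$
respectively. The factor $e^{19k}$ contributes at most $e^{19}$ to each bound, so (1) and (2) follow on scaling back.

If $\epsilon>1$, the default output $(\hat\nu,\hat\sigma^2)=(\delta_0,0)$ already satisfies (6). We thus assume $\epsilon\le1$, which implies $B\le n$ and $k\le\log n$.

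### 4.1 Denoising by a Gaussian component

**Algorithm 1.**

1. Form $B$ disjoint batches of $\lfloor n/B\rfloor$ samples. Define a functional $\hat\pi$ by letting $\hat\pi(x^r)$ be the median of the batch averages of $X_i^r$, for $r\le2k$.
2. With $\gamma=N(0,2/k)$, define the functionals
$$L_s(f)=\frac{\hat\pi(T_{-s}f)+\lambda\,\gamma(T_{-s}f)}{1+\lambda},\qquad s\ge0.$$
3. If $\sigma$ is known, put $\hat\sigma^2=\sigma^2$. Otherwise let $\hat\sigma^2$ be the largest $s$ for which $L_s$ is positive.
4. Output $\hat\sigma^2$ and the quadrature $\hat\nu$ of $L_{\hat\sigma^2}$ given by Lemma 1.

If a step cannot be carried out, the algorithm returns the default output. All the probability in the proof is contained in the next lemma.

**Lemma 3.** *With probability at least $1-\delta$, for all $f\in\mathcal P_{2k}$ and $q\in\mathcal P_k$,*
$$|L_{\sigma^2}(f)-\nu(f)|\le\epsilon\|f\|,\qquad L_{\sigma^2}(q^2)\ge\eta\|q\|^2.\tag{7}$$

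We work on this event. The set of $s\ge0$ for which $L_s$ is positive is closed and contains $\sigma^2$. It is bounded because $L_s(x^2)=L_0(x^2)-s$. Hence every step is well defined, and
$$\hat\sigma^2\ge\sigma^2.\tag{8}$$

Step 1 takes $O(kn)$ time, using linear-time selection for the medians. The determinant of the moment matrix of $L_s$ is a polynomial in $s$ of degree $O(k^2)$. It is nonzero at $\sigma^2$ by (7). It vanishes at the maximizer in Step 3, since positive definiteness is an open condition. So Step 3 only has to test the roots of this polynomial, and Steps 2–4 take $k^{O(1)}=O(n)$ time.

### 4.2 Known variance

*Proof of (1).* By Lemma 1 and (7), $\hat\nu$ is $k$-atomic and $|m_r(\hat\nu)-m_r(\nu)|\le\epsilon$ for $r<2k$. Proposition 1(a) gives $W_1(\nu,\hat\nu)\le8\epsilon^{1/(2k-1)}$. ∎

### 4.3 Unknown variance

*Proof of (2).* Let $t=\hat\sigma^2-\sigma^2$, which is nonnegative by (8), and let $\rho=\hat\nu*N(0,t)$. Since $T_t$ preserves leading terms, Lemma 1 gives, for every monic $f\in\mathcal P_{2k}$,
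$$\rho(f)=\hat\nu(T_tf)\le L_{\hat\sigma^2}(T_tf)=L_{\sigma^2}(f),\tag{9}$$
with equality if $\deg f<2k$. By (7), Proposition 1(b) applies, and $W_1(\nu,\rho)\le8\epsilon^{1/(2k)}$.

Now let $q=\prod_{i=1}^k(x-\mu_i)$, so that $\nu(q^2)=0$ and $\|q^2\|\le4^k$. The term $j=k$ of (4) shows that $T_t(q^2)\ge k!\,t^k$ everywhere. By (9) and (7),
$$k!\,t^k\le\rho(q^2)\le L_{\sigma^2}(q^2)\le4^k\epsilon.$$
As $k!\ge(k/e)^k$, we get $t\le(4e/k)\epsilon^{1/k}$. Finally,
$$W_1(\nu,\hat\nu)\le W_1(\nu,\rho)+\sqrt t\,\mathbb E|Z|\le12\epsilon^{\frac1{2k}}.\qquad∎$$

## 5 Extensions and discussions

**No given bound on $\sigma$.** Return to the original units, and let $R_0=\max\{M,\sigma\sqrt k\}$. The only random event in the proof is (11) below. At scale $R_0$ it says that $|\hat\pi(x^r)-m_r(\pi)|\le e^{7k}\eta R_0^r$ for $r\le2k$. This implies the same event at every scale $R\ge R_0$, so $R$ may depend on the data.

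When $\epsilon\le1$, the case $r=2$ gives $|\hat\pi(x^2)-m_2(\pi)|\le(M^2+\sigma^2)/2$. Hence $R^2=2k(M^2+\hat\pi(x^2))$ lies between $k(M^2+\sigma^2)$ and $5k(M^2+\sigma^2)$. This choice attains the prefactors in Section 1.3 without using $\sigma_0$.

**Scope.** The theorem of [WY20] asserts the existence of fast estimators, and we prove it with an estimator different from theirs. Proposition 1(a) also applies directly to their semidefinite estimator. We make no claim about Lindsay's unregularized estimator or about the adaptive rates of [WY20, Theorem 2]. Our numerical constants were chosen for ease of checking and are not meant for practical tuning. For the lower bounds showing that the exponents of $n$ are optimal, see [HK18] and [WY20, Section 5].

## 6 Proofs

### 6.1 Proofs for Section 3

*Proof of Lemma 2.* Chebyshev's theorem [Riv90, Chapter 2] states that, on an interval of length $\ell$, a monic polynomial of degree $d\ge1$ has maximum modulus at least $2(\ell/4)^d$. Apply it to $\pm(P-c)$, where $c$ is the midpoint of the range of $P$ on the interval. This gives $\max P-\min P\ge4(\ell/4)^d$ there.

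Let $(U,V)$ be the quantile coupling (5). If $U<t<V$, then $F_\rho(t)<\xi\le F_\nu(t)$, so $P$ increases on $[U,V]$. In the same way, if $V<U$, then $P$ decreases on $[V,U]$. In both cases, on the segment between $U$ and $V$, the polynomial $P$ is smallest at $U$ and largest at $V$. Therefore
$$P(V)-P(U)\ge4\big(|U-V|/4\big)^d.$$
Take expectations. ∎

*Proof of Proposition 1.* Let $D=F_\nu-F_\rho$. Suppose that $Q=\pm\prod_{i=1}^{d-1}(x-t_i)$ has all its roots in $[-1,1]$, and that $DQ\ge0$ outside a finite set. Then $P(x)=d\int_0^xQ$ has degree $d$ and the same leading coefficient as $Q$. Moreover,
$$\|P\|\le\sum_{j=0}^{d-1}\frac d{j+1}\binom{d-1}j\le2^d.$$
If $d<2k$, the moment assumption gives $\rho(P)-\nu(P)\le2^d\epsilon$. In case (b) the same holds when $d=2k$ and $Q$ is monic. Lemma 2 then yields
$$W_d(\nu,\rho)\le8\epsilon^{1/d}.\tag{10}$$
It remains to find $Q$.

(a) The atoms of $\nu$ and $\rho$ bound at most $2k-1$ open gaps. The function $D$ is constant on each gap and vanishes beyond the extreme atoms. List from left to right the gaps where $D\ne0$, and place one root between each two consecutive gaps of opposite sign. Each root can be placed in $[-1,1]$, because $D\le0$ on $(-\infty,-1)$ and $D\ge0$ on $(1,\infty)$. With the appropriate overall sign, this gives $Q$ with $d\le2k-1$. Since $\epsilon\le1$, (10) proves (a).

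(b) Choose $x_1<\dots<x_k$ in $[-1,1]$ that include all atoms of $\nu$. Then $D\le0$ to the left of $x_1$, and $D\ge0$ to the right of $x_k$. On $(x_i,x_{i+1})$ the function $F_\nu$ is constant, so $D$ is nonincreasing. Thus there is $y_i\in[x_i,x_{i+1}]$ with $D\ge0$ on $(x_i,y_i)$ and $D\le0$ on $(y_i,x_{i+1})$. The monic polynomial
$$Q=\prod_{i=1}^k(x-x_i)\prod_{i=1}^{k-1}(x-y_i)$$
has the same sign pattern, so (10) holds with $d=2k$. ∎

### 6.2 Proofs for Sections 2 and 4

*Proof of Lemma 1.* Give $\mathcal P_k$ the inner product $\langle f,g\rangle=L(fg)$, identifying two polynomials when their difference has length zero. Let $E$ be the image of $\mathcal P_{k-1}$, and let $\Pi$ be the orthogonal projection onto $E$. For $f,g\in\mathcal P_{k-1}$,
$$\langle\Pi(xf),g\rangle=L(xfg)=\langle f,\Pi(xg)\rangle.$$
Hence $Jf=\Pi(xf)$ is a well-defined symmetric operator on $E$, and $J^i1=\Pi x^i$ for $0\le i\le k$.

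Take an orthonormal eigenbasis $(e_a)$ of $J$, with eigenvalues $\theta_a$, and set $\hat\nu=\sum_a\langle e_a,1\rangle^2\delta_{\theta_a}$. This is a $k$-atomic distribution, because $\dim E\le k$ and $\langle1,1\rangle=1$. For $0\le i,j\le k$,
$$m_{i+j}(\hat\nu)=\langle J^i1,J^j1\rangle=\langle\Pi x^i,\Pi x^j\rangle.$$
The right side equals $L(x^{i+j})$ unless $i=j=k$, in which case it is at most $L(x^{2k})$. Computing $\hat\nu$ takes one Gram–Schmidt process and one diagonalization of order at most $k$. ∎

*Proof of Lemma 3.* By (3), $m_{2r}(\pi)=\nu(T_{\sigma^2}x^{2r})\le e^{8k}$ for $r\le2k$. Call a batch *bad* if one of its first $2k$ empirical moments has error greater than $e^{7k}\eta$. Each batch has at least $n/(2B)=1/(2\eta^2)$ samples. By Chebyshev's inequality, it is bad with probability at most $p=4ke^{-6k}\le e^{-2}/4$.

The probability that at least half of the batches are bad is at most $2^Bp^{B/2}\le e^{-B}\le\delta$. Outside this event every median has error at most $e^{7k}\eta$, so
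$$|\hat\pi(f)-\pi(f)|\le e^{7k}\eta\|f\|,\qquad f\in\mathcal P_{2k}.\tag{11}$$

Put $v=2/k-\sigma^2\in[1/k,2/k]$. We have $\pi(T_{-\sigma^2}f)=\nu(f)$ and $\gamma(T_{-\sigma^2}f)=T_vf(0)$. Thus (11) and (3) give
$$(1+\lambda)L_{\sigma^2}(f)=\nu(f)+\lambda T_vf(0)+\Delta(f),\qquad|\Delta(f)|\le e^{9k}\eta\|f\|.\tag{12}$$
Since $|\nu(f)|\le\|f\|$, and $|T_vf(0)|\le e^{4k}\|f\|$ by (3), it follows that
$$|L_{\sigma^2}(f)-\nu(f)|\le\big(\lambda(e^{4k}+1)+e^{9k}\eta\big)\|f\|\le\epsilon\|f\|.$$

For $q\in\mathcal P_k$, write $T_vq=\sum_{j=0}^kb_jx^j$. We have $j!\,v^j\ge j!/k^j\ge e^{-k}$, and $\|q\|\le e^k\|T_vq\|$ by (3). Hence (4) and the Cauchy–Schwarz inequality give
$$T_v(q^2)(0)=\sum_{j=0}^kj!\,v^jb_j^2\ge\frac{e^{-k}}{k+1}\|T_vq\|^2\ge e^{-4k}\|q\|^2.$$
Insert this into (12), and use $\nu(q^2)\ge0$ and $\lambda\le1$:
$$L_{\sigma^2}(q^2)\ge\tfrac12\big(e^{10k}-e^{9k}\big)\eta\|q\|^2\ge\eta\|q\|^2.\qquad∎$$

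## References

[Bui26] Q. D. Bui. Sharp dimension-dependent rates for Gaussian mixtures with an unknown common covariance. arXiv:2611.36146, 2026.

[CdD21] R. E. Curto and P. J. di Dio. Time-dependent moments from the heat equation and a transport equation. arXiv:2108.03505, 2021.

[CF91] R. E. Curto and L. A. Fialkow. Recursiveness, positivity, and truncated moment problems. *Houston J. Math.* 17, 1991.

[DLLO16] L. Devroye, M. Lerasle, G. Lugosi and R. I. Oliveira. Sub-Gaussian mean estimators. *Ann. Statist.* 44, 2016.

[FL23] Z. Fan and J. Li. Efficient algorithms for sparse moment problems without separation. *Conference on Learning Theory*, PMLR 195, 2023.

[GW69] G. H. Golub and J. H. Welsch. Calculation of Gauss quadrature rules. *Math. Comp.* 23, 1969.

[HK18] P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46, 2018.

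[KS66] S. Karlin and W. J. Studden. *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.

[Lin89] B. G. Lindsay. Moment matrices: applications in mixtures. *Ann. Statist.* 17, 1989.

[MV10] A. Moitra and G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. *Foundations of Computer Science*, 2010.

[MWR27] Minimax Wasserstein rates for Gaussian mixtures with component-specific covariances. Preprint, arXiv:2612.49006.

[Riv90] T. J. Rivlin. *Chebyshev Polynomials*, second edition. Wiley, 1990.

[WY20] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 1981–2007, 2020. Numbering follows arXiv:1807.07237.
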